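# The Limits of Local Convergence of the Initial-Value Adjusting Method for Analytic Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $x(t;\eta)$ be the solution of the $n$-dimensional initial value problem

$$\frac{dx}{dt}=X(t,x),\qquad x(a)=\eta ,$$

and suppose that $\eta$ is to be chosen so as to minimize

$$J(\eta)=\frac12\sum_{j=1}^N|L_jx(t_j;\eta)-d_j|^2,\qquad a=t_1<\dots<t_N=b .$$

Mitsui's *initial-value adjusting method* [7] is the Gauss–Newton iteration for $J$, with derivatives replaced by forward differences with a fixed increment $\varepsilon$. At a minimal point $\eta^*$ where the Jacobian matrix has full rank, [7] asserts that the iteration has a locally unique fixed point, that this point lies within $O(\varepsilon)$ of $\eta^*$, and that it attracts all nearby starting values.

The last assertion needs a further hypothesis, because a large residual can make the Gauss–Newton step too long. Damping removes this familiar obstacle. With exact derivatives, descent methods then converge near the minimal points of an analytic function, degenerate or not; see Absil, Mahony and Andrews [1]. For difference quotients, Brown and Dennis [4] proved local convergence theorems for small residuals, and Boggs and Dennis [3] developed a stability theory by Lyapunov's method. Arguments of the latter kind confine the iterates to a region that shrinks with $\varepsilon$, but do not decide whether they converge. The natural strongest form of Mitsui's convergence theorem is therefore the following.

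**(C)** *Let $X$ be analytic. Let $\eta^*$ be a local minimal point of $J$, isolated among the stationary points, at which the Jacobian matrix has full rank. Then, with sufficient damping, the iteration converges from every point of a fixed neighbourhood of $\eta^*$ for every sufficiently small $\varepsilon$.*

We decide (C) for every dimension $n$ and every coordinatewise difference formula. If $q$ is the order of the formula, then

$$\textbf{(C) is true if and only if }\ n=1\ \textbf{ or }\ (n,q)=(2,1).$$

Thus Mitsui's forward differences satisfy (C) in the plane, central differences do not, and no formula does in dimension three or more.

For $n\ge3$, almost every quadratic system gives a counterexample when the observation points and data are suitably chosen (Theorem 1). In these examples the exact Gauss–Newton method converges, and the difference iteration has a locally unique fixed point within $O(\varepsilon)$ of $\eta^*$. Nevertheless, for every small $\varepsilon$, every damping factor in $(0,1]$ and almost every nearby starting value, the iterates fail to converge and

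$$\liminf_{k\to\infty}|\eta_k-\eta^*|\ge\varepsilon^\gamma .$$

The exponent $\gamma>0$ can be prescribed arbitrarily before the points and data are chosen. The Hessian matrix at $\eta^*$ has a two-dimensional kernel, and we show that no smaller kernel is possible. All results are local and assume exact integration and arithmetic.

The examples are constructed in §2. In §3 we prove convergence in the remaining cases; the main tool is an isoperimetric inequality for perturbed analytic gradients in the plane. Section 4 contains explicit examples, including one for the reactor equation of [7].

## §1. The Algorithm and Its Assumptions

Throughout, $X$ is real analytic in $(t,x)$ and $x(t;\eta^*)$ exists on $[a,b]$. After a translation, $\eta^*=0$. Norms are Euclidean, and $c,C$ denote positive constants. Put

$$F(\eta)=(L_jx(t_j;\eta))_{j=1}^N,\qquad d=(d_j)_{j=1}^N,\qquad G=F'(0),\qquad \mathfrak G={}^tGG,\qquad H=J''(0).$$

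A *difference formula* consists of finitely many real nodes $\theta_l$ and weights $\omega_l$ with $\sum\omega_l=0$ and $\sum\omega_l\theta_l=1$. Its *order* is the least $q\ge1$ for which

$$\mu=\frac1{(q+1)!}\sum_l\omega_l\theta_l^{\,q+1}\ne0 .$$

Such a $q$ exists by Vandermonde's determinant. Forward differences have $q=1$, and central differences have $q=2$. The *adjusting matrix* $S(\eta,\varepsilon)$ has the columns

$$\frac1\varepsilon\sum_l\omega_lF(\eta+\varepsilon\theta_le_j),\qquad j=1,\dots,n .$$

It is analytic near $(0,0)$, with $S(\eta,0)=F'(\eta)$. For a damping factor $\tau>0$, the iteration is $\eta_{k+1}=\mathscr A\eta_k$, where

$$\mathscr A\eta=\eta-\tau({}^tSS)^{-1}T(\eta,\varepsilon),\qquad T={}^tS\,(F-d). \tag{1.1}$$

Mitsui's method uses forward differences and $\tau=1$. The case $\varepsilon=0$ is the exact Gauss–Newton method.

We write $\delta=\varepsilon^q$. Taylor's and Leibniz's formulas give

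$$T=\nabla J+\delta E(\eta,\varepsilon),\qquad E_j(\eta,0)=\mu\,(F-d)\cdot\partial_j^{q+1}F=\mu\,(\partial_j^{q+1}J-c_j), \tag{1.2}$$

where $E$ is analytic and

$$c_j(\eta)=\frac12\sum_{i=1}^{q}\binom{q+1}{i}\,\partial_j^iF\cdot\partial_j^{q+1-i}F . \tag{1.3}$$

The functions $c_j$ do not depend on the data. For $q=1$ we have $c_j=|\partial_jF|^2$.

**Assumption 1.** The matrix $G$ has rank $n$. The point $0$ is a local minimal point of $J$ and an isolated zero of $\nabla J$. The number $\tau_0>0$ satisfies $\tau_0H<2\mathfrak G$.

"Sufficient damping" in (C) means $0<\tau\le\tau_0$. We shall use the following known facts.

* **(a)** An analytic map $f$ with an isolated zero at $0$ satisfies $|f(\eta)|\ge c|\eta|^\nu$ near $0$, for some $\nu>0$ [6], [2].
* **(b)** If $0$ is in the closure of a semianalytic set, there is an analytic arc which equals $0$ at $s=0$ and lies in the set for small $s>0$ [6].
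* **(c)** The fibres of a compact semianalytic set under a coordinate projection have a bounded number of connected components (Gabrielov's theorem; see [2]).
* **(d)** A compact analytic subset of an open disc in $\mathbf R^2$ is a finite graph with analytically parametrized edges, and every vertex has even degree (Puiseux's theorem and [9]).
* **(e)** Suppose that a local diffeomorphism has a *linearly unstable* fixed point, that is, its derivative there has spectral radius greater than $1$. Then the points whose forward orbits stay sufficiently near that point lie in a $C^1$ submanifold of positive codimension [8, Theorem III.7].

Our first lemma is a Lyapunov estimate in the spirit of [3].

**Lemma 1.** *Under Assumption 1 there is $\gamma_0>0$ with the following property. There are arbitrarily small compact neighbourhoods $U$ of $0$, each with a number $\varepsilon_0>0$, such that for $0\le\varepsilon\le\varepsilon_0$ and $0<\tau\le\tau_0$ the operator $\mathscr A$ maps $U$ into its interior and*

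$$\limsup_{k\to\infty}|\eta_k|\le C\varepsilon^{\gamma_0}\qquad(\eta_0\in U).$$

*In particular, the exact method converges to $0$.*

*Proof.* Put $\tilde J=J-J(0)$ and $\Delta=-({}^tSS)^{-1}T$. Then $\nabla J=-{}^tSS\Delta-\delta E$. On a small closed ball $D$, and for small $\varepsilon$, Taylor's formula gives

$$J(\mathscr A\eta)-J(\eta)\le-\tau\,{}^t\Delta\Big(\mathfrak G-\frac\tau2H+o(1)\Big)\Delta+C\tau\delta|\Delta|\le-c\tau|\nabla J|^2+C\tau\delta^2 .$$

Both $\nabla J$ and $\tilde J$ have an isolated zero at $0$. By (a), $|\nabla J|\ge c|\eta|^\nu$ and $c|\eta|^\nu\le\tilde J\le C|\eta|^2$. Hence

$$\tilde J(\mathscr A\eta)\le\tilde J(\eta)-c\tau\tilde J(\eta)^\nu+C\tau\delta^2 .$$

Let $j_\varepsilon=(2C\delta^2/c)^{1/\nu}$. If $\tilde J\ge j_\varepsilon$, a step decreases $\tilde J$ by at least $c\tau\tilde J^\nu/2$. Otherwise the new value is at most $j'_\varepsilon=j_\varepsilon+C\tau_0\delta^2$.

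Take $U=\{\eta\in D:\tilde J\le j^*\}$. If $j^*>0$ and then $\varepsilon_0$ are small enough, we have $\mathscr AU\subset\operatorname{int}D$ and $j'_\varepsilon<j^*$. Thus $\mathscr AU\subset\operatorname{int}U$ and $\limsup\tilde J(\eta_k)\le j'_\varepsilon$, which gives the estimate. □

## §2. Unstable Fixed Points of the Operator $\mathscr A$

We say that a problem *fails with exponent* $\gamma$ if Assumption 1 holds with $\tau_0=1$ and there are $U,\varepsilon_0$ as in Lemma 1 such that the following hold for all $0<\varepsilon\le\varepsilon_0$ and all $0<\tau\le1$.

1. The operator $\mathscr A$ has exactly one fixed point $\hat\eta(\varepsilon)$ in $U$. It is linearly unstable, and $\hat\eta(\varepsilon)=O(\varepsilon)$.
2. For almost every $\eta_0\in U$, the sequence $\eta_k$ does not converge and $\liminf|\eta_k|\ge\varepsilon^\gamma$.

By Lemma 1, the exact method converges on $U$ for such a problem, even without damping.

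We first give a criterion for failure. Under changes of coordinates we treat $T$ and $E$ as the differential forms $\sum T_jd\eta_j$ and $\sum E_jd\eta_j$. The subscripts $y,s$ denote their components. Put

$$B=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

**Lemma 2.** *Let $G$ have rank $n\ge2$, and let $m$ be an integer with $2m-2>q$. Let $(y,s)\in\mathbf R^2\times\mathbf R^{n-2}$ be analytic coordinates centred at $0$, whose Jacobian matrix $P$ at $0$ satisfies ${}^tPP=\mathfrak G$. Suppose that*

$$J=J(0)+J_0+\frac{|y|^{2m}}{2m}+O(|\eta|^{2m+1}), \tag{2.1}$$

$$E_y|_{s=0,\ \varepsilon=0}=-By+O(|y|^2), \tag{2.2}$$

*where $J_0$ is analytic, $J_0=O(|s|^2)$, and $H_0=\partial_s^2J_0(0)$ satisfies $0<H_0\le\frac12I$. For $n=2$, both $s$ and $J_0$ are absent. Then the problem fails with every exponent $\gamma>q/(2m-2)$.*

*Proof.* Below, $o(1)$ refers to $(\eta,\varepsilon)\to0$, uniformly in $\tau\in(0,1]$.

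*First stage: the fixed point.* Since $H_0$ is invertible, the equation $T_s=0$ has a locally unique analytic solution $s=\sigma(y,\varepsilon)$. It satisfies $\sigma(y,0)=O(|y|^{2m})$ and $\sigma(y,\varepsilon)-\sigma(y,0)=O(\delta)$. Put $R(y,\varepsilon)=T_y(y,\sigma(y,\varepsilon),\varepsilon)$. On $s=\sigma(y,0)$ we have $\partial_s\partial_yJ=O(|y|^{2m-1})$. Therefore

$$R=|y|^{2m-2}y+O(|y|^{2m})+\delta\{-By+O(|y|^2)+O(\varepsilon)\}. \tag{2.3}$$

The remainders are analytic and may be differentiated.

Setting $\varepsilon=0$ shows that $0$ is an isolated stationary point. It is a local minimal point by (2.1), and $H\le\frac12\mathfrak G$. Thus Assumption 1 holds with $\tau_0=1$.

As $2m-1>q+1$, the function $R(\varepsilon\zeta,\varepsilon)/\varepsilon^{q+1}$ is analytic and equals $-B\zeta+\text{const.}$ at $\varepsilon=0$. The implicit function theorem gives a zero $\hat y(\varepsilon)=O(\varepsilon)$ of $R$, analytic in $\varepsilon$. Introduce

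$$w=y-\hat y(\varepsilon),\qquad u=s-\sigma(y,\varepsilon),\qquad \rho=(\delta/8)^{1/(2m-2)} .$$

Note that $\varepsilon/\rho\to0$. We claim that

$$R=|w|^{2m-2}w-\delta Bw+o(1)(|w|^{2m-2}+\delta)|w| . \tag{2.4}$$

To see this, differentiate (2.3) and integrate from $\hat y$ to $\hat y+w$. In the derivative of the first term, replacing $\hat y+tw$ by $tw$ causes an error of at most

$$C\varepsilon(|w|+\varepsilon)^{2m-3}\le C(\varepsilon/\rho)(|w|+\rho)^{2m-2}.$$

The derivatives of the remainders are $O((|w|+\varepsilon)^{2m-1}+\delta(|w|+\varepsilon))$. Both errors are $o(1)(|w|^{2m-2}+\delta)$, which proves (2.4).

For $\lambda\ge0$ we have

$$|(\lambda I-\delta B)w|=\{(\lambda-\delta)^2+\delta^2\}^{1/2}|w|\ge\tfrac13(\lambda+\delta)|w| .$$

Hence $w=u=0$ is the only zero of $T$ in a neighbourhood independent of $\varepsilon$. This is the point $\hat\eta(\varepsilon)=O(\varepsilon)$.

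*Second stage: the orbits.* We have $T_s=(H_0+o(1))u$ and $T_y=R+o(1)|u|$. Since $P\mathfrak G^{-1}\,{}^tP=I$, the mean value theorem shows that one step changes $(w,u)$ by $-\tau(I+o(1))(T_y,T_s)$. Denoting the new values by a plus sign, we get

$$w_+=w-\tau R+\tau\,o(1)(|R|+|u|),\qquad u_+=(I-\tau H_0)u+\tau\,o(1)(|R|+|u|).$$

Put $V=|w|-|u|$, and let $h$ be the least eigenvalue of $H_0$. If $n=2$, take $u=0$ and $h=1$. We bound $|w_+|$ below by its component along $w$, and use (2.4) and $w\cdot Bw=|w|^2$. If $U$ and $\varepsilon_0$ in Lemma 1 are small enough, this gives

$$V_+-V\ge\tau\Big\{\Big(\frac34\delta-2|w|^{2m-2}\Big)|w|+\frac h2|u|\Big\}\quad\text{on }U .$$

Consequently, for small $U$,

$$V_+-V\ge\frac\tau4(\delta|w|+h|u|)\qquad\text{if }\ |w|\le\rho\ \text{ or }\ |w|\le2|u| . \tag{2.5}$$

In the remaining case, $V_+\ge\frac12|w|-2|w|^{2m-1}\ge\rho/4$. So the set $\{V\ge\rho/4\}$ is forward invariant.

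An orbit which never enters this set satisfies (2.5) at every step. Since $V$ is bounded, $\sum(\delta|w_k|+h|u_k|)<\infty$, and the orbit converges to $\hat\eta$.

Every other orbit eventually satisfies $|w_k|\ge\rho/4$. It cannot converge, because its limit would be a second fixed point. Moreover, $\liminf|\eta_k|\ge c(\rho/4-C\varepsilon)\ge\varepsilon^\gamma$ for small $\varepsilon$.

*Third stage: the exceptional set.* Near $\hat\eta$, inequality (2.5) gives $V_+\ge(1+\tau\delta/4)V$ whenever $V\ge0$. As $V$ is continuous and positively homogeneous in $(w,u)$, the linearized map satisfies the same inequality. Its spectral radius is therefore at least $1+\tau\delta/4$.

The derivative $\mathscr A'=I-\tau(\mathfrak G^{-1}H+o(1))$ is invertible near $U$, since $0\le H\le\frac12\mathfrak G$. Preimages of null sets are thus null. By (e), the starting values whose orbits converge to $\hat\eta$ lie in countably many iterated preimages of a null set. This last argument is the one used for gradient descent in [5]. □

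We shall now obtain (2.1) and (2.2) for a given equation by choosing only the points and the data. As in the example of [7], only the first component is observed:

$$L_1=\dots=L_N=\operatorname{diag}(1,0,\dots,0). \tag{2.6}$$

Call the equation *complete* at $\eta^*$ if the functions $t\mapsto\partial_\eta^\alpha x_1(t;\eta^*)$, $|\alpha|\ge1$, are linearly independent on $[a,b]$.

**Lemma 3.** *Let the equation be complete at $0$, and let $r\ge1$. There are observation points such that, with (2.6), $G$ has rank $n$ and the Taylor coefficients of $J$ at $0$ of degrees $1,\dots,r$ can be prescribed freely by the choice of $d$. This remains true if further points are added.*

*Proof.* Finitely many independent functions remain independent on a suitable finite set, which may be taken to contain $a$ and $b$. With these points, the vectors $\partial^\alpha F(0)$, $1\le|\alpha|\le r$, are independent. The assertion follows from $J=\frac12|F|^2-d\cdot F+\frac12|d|^2$. □

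**Lemma 4.** (i) *Let $\lambda_1,\dots,\lambda_n\in(1,2)$ be linearly independent over $\mathbf Q$. Then*

$$\Big(\frac d{dt}-\lambda_1\Big)\cdots\Big(\frac d{dt}-\lambda_n\Big)x=x^2, \tag{2.7}$$

*written as a system for $(x,x',\dots,x^{(n-1)})$, is complete at $0$.*

(ii) *Fix $\eta^*$. Among the autonomous polynomial systems of degree at most two whose solution from $\eta^*$ exists on $[a,b]$, almost every one, for Lebesgue measure on the coefficients, is complete at $\eta^*$.*

*Proof.* (i) Put $p(z)=\prod(z-\lambda_i)$. Define $k_\alpha=1$ for $|\alpha|=1$, and

$$p(\alpha\cdot\lambda)k_\alpha=\sum_{\alpha'+\alpha''=\alpha,\ \ \alpha',\alpha''\ne0}k_{\alpha'}k_{\alpha''}\qquad(|\alpha|\ge2).$$

Here $\alpha\cdot\lambda>2$, so every $k_\alpha$ is positive. The function

$$\sum_{1\le|\alpha|\le r}k_\alpha\zeta^\alpha e^{(\alpha\cdot\lambda)t}$$

satisfies (2.7) up to $O(|\zeta|^{r+1})$. By Gronwall's lemma, it agrees to that order with the solution having the same initial vector $\eta(\zeta)$. The map $\zeta\mapsto\eta(\zeta)$ is a local diffeomorphism, by Vandermonde's determinant.

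The Taylor coefficients in $\zeta$ are nonzero multiples of distinct exponentials, and hence independent. Up to degree $r$, the coefficients in $\eta$ are obtained from them by an invertible linear map that does not depend on $t$.

(ii) Translate so that $\eta^*=0$. The numbers $\partial_t^k\partial_\eta^\alpha x_1(a;0)$, for $k\ge0$ and $1\le|\alpha|\le r$, form a matrix whose entries are polynomials in the coefficients of $X$. By (i) and analyticity in $t$, one of its maximal minors is a nonzero polynomial. Choose such a minor for each $r$. The equation is complete outside the union of their zero sets, and this union is null. □

**Theorem 1.** *Let $n\ge3$, and let the equation be complete at $\eta^*$. For every difference formula and every $\gamma>0$, there are observation points and data such that the problem with the matrices (2.6) fails with exponent $\gamma$.*

*Proof.* Choose $m$ with $2m-2>\max(q,q/\gamma)$, and choose the points by Lemma 3 with $r=2m$.

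If $q=1$, we also arrange that $c_1(0)\ne c_2(0)$. The functions $\partial_1x_1(t;0)$ and $\partial_2x_1(t;0)$ are analytic and independent, so their squares agree at only finitely many points. One additional observation point therefore suffices. Now $F$, $\mathfrak G$ and the $c_j$ are fixed.

*First stage: a fact from linear algebra.* Let $v\in\mathbf R^3$ have nonzero entries, let $\Pi=v^\perp$, and let $\Lambda$ be a positive diagonal matrix which is not scalar. Then every bilinear form on $\Pi$ can be written as

$$(\xi,\zeta)\mapsto(Z\xi)\cdot(\Lambda\zeta)\qquad\text{with a symmetric }3\times3\text{ matrix }Z. \tag{2.8}$$

Indeed, $\Lambda\Pi\ne\Pi$, so there is a basis $f_1,f_2,f_3$ with $\Pi=\langle f_1,f_2\rangle$ and $\Lambda\Pi=\langle f_2,f_3\rangle$. In this basis the four entries $12,13,22,23$ of a symmetric form can be prescribed independently.

*Second stage: a surface of minimal points.* Write $\eta'=(\eta_1,\eta_2,\eta_3)$. We shall take

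$$J_0=\frac12\psi(\eta')^2+\frac{|v|^2}2\sum_{i\ge4}\eta_i^2,\qquad\psi=v\cdot\eta'+O(|\eta'|^2),$$

with $v$ so small that $|v|^2I\le\frac12\mathfrak G$. Near $0$, the zero set $M$ of $J_0$ is a surface in $\mathbf R^3\times\{0\}$ with tangent plane $\Pi$. Let $\beta$ be the restriction to $M$ of the form

$$\mu\sum_{j\le3}(\partial_j^{q+1}J_0-c_j)\,d\eta_j .$$

We claim that, for a suitable $v$, we can choose $\psi$ so that $\beta(0)=0$ and the derivative of $\beta$ at $0$ is any prescribed bilinear form on $\Pi$.

Suppose first that $q=1$. For a large number $K$, take

$$v_j=\sqrt{K^2+c_j(0)}-K>0,\qquad\psi=v\cdot\eta'+\tfrac12\eta'\cdot Z\eta' .$$

Both $\psi$ and the restriction of $d\psi$ vanish on $M$. Hence $\beta$ is the restriction of

$$\mu\sum_{j\le3}\{(\partial_j\psi)^2+2K\partial_j\psi-c_j\}\,d\eta_j .$$

All three coefficients vanish at $0$. The derivative there is $2\mu(Z\xi)\cdot(\Lambda\zeta)$ plus a form independent of $Z$, where $\Lambda=\operatorname{diag}(v_j+K)$. This matrix is not scalar, since $c_1(0)\ne c_2(0)$. The claim follows from (2.8).

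Suppose next that $q\ge2$. Take any small $v$ with distinct positive entries, and put

$$\psi=(v\cdot\eta')(1+W_{q-1}+W_q),\qquad W_{q-1}=\sum_{j\le3}\frac{c_j(0)}{(q+1)!\,v_j^2}\,\eta_j^{q-1}.$$

Here $W_q$ is a homogeneous polynomial of degree $q$ with $\nabla W_q(e_j)=Ze_j$. For $q=2$ take $W_2=\frac12\eta'\cdot Z\eta'$, and for $q\ge3$ take

$$W_q=\frac1q\sum_jZ_{jj}\eta_j^q+\sum_{i\ne j}Z_{ij}\eta_i\eta_j^{q-1}.$$

A homogeneous polynomial $Q$ of degree $q+1$ satisfies $\partial_j^{q+1}Q=(q+1)!\,Q(e_j)$. The part of $J_0$ of degree $q+1$ is $(v\cdot\eta')^2W_{q-1}$, so the coefficients of $\beta$ vanish at $0$.

For $Q$ of degree $q+2$ we have $\partial_\xi\partial_j^{q+1}Q=(q+1)!\,\partial_\xi Q(e_j)$. Apply this to $(v\cdot\eta')^2W_q$ with $\xi\in\Pi$. The derivative of $\beta$ is then $\mu(q+1)!\,(Z\xi)\cdot(\Lambda\zeta)$ plus a form independent of $Z$, where $\Lambda=\operatorname{diag}(v_j^2)$. Again (2.8) proves the claim.

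*Third stage: the data.* Choose $P$ with ${}^tPP=\mathfrak G$ and $P\Pi=\mathbf R^2\times\{0\}$, and write $P\eta=(y,s')$. This choice does not depend on $Z$. By the claim, we can choose $Z$ so that $\beta$ has components $-By+O(|y|^2)$.

The surface $M$ is a graph $s'=\chi(y)$ with $\chi=O(|y|^2)$. Put $s=s'-\chi(y)$. Then $J_0=O(|s|^2)$ and $0<H_0\le\frac12I$. By Lemma 3, there are data for which (2.1) holds.

Finally, $\partial_j^{q+1}(J-J_0)=O(|\eta|^{2m-q-1})=O(|\eta|^2)$. Thus (1.2) gives (2.2), and Lemma 2 applies. □

In the plane we obtain counterexamples for the formulas of higher order by choosing the equation as well.

**Theorem 2.** *Let $n=2$. For every difference formula of order $q\ge2$ and every $\gamma>0$, there is an analytic, time-dependent equation and a problem with $N=3$ and $L_j=I$ which fails with exponent $\gamma$.*

*Proof.* Choose $m$ as before and put $y=\sqrt3\,\eta$. For constants $\alpha_j$ and linear forms $l_j$ to be determined, let

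$$f_j=\eta_j+\eta_j^q(\alpha_j+l_j(\eta))\quad(j=1,2),\qquad g=\Big(1+\frac{|y|^{2m}}{2m}-\frac12|\eta|^2-|f|^2\Big)^{1/2}.$$

The three maps $\eta$, $f+(g-1)e_1$ and $f-(g-1)e_1$ fix $0$ and have derivative $I$ there. Let $\varphi_t$ be their quadratic interpolant in $t$ at $t_1,t_2,t_3$. Then $\varphi_t(0)=0$ and $\varphi_t'(0)=I$ for all $t$. Hence $X=(\partial_t\varphi_t)\circ\varphi_t^{-1}$ is analytic near $[a,b]\times\{0\}$, and $x(t;\eta)=\varphi_t(\eta)$.

With $d=(0,-e_1,e_1)$ we obtain

$$F-d=(\eta,\ f+ge_1,\ f-ge_1),\qquad\mathfrak G=3I,\qquad J=1+\frac{|y|^{2m}}{2m}.$$

The $\alpha_j$ enter $g$ only in degrees at least $q+1$, and the $l_j$ only in degrees at least $q+2$. Since $q\ge2$, formula (1.3) gives

$$c_j(0)=2(q+1)!\,\alpha_j+\text{const.},$$

where the constant is independent of all these parameters. Choose the $\alpha_j$ so that $c_j(0)=0$.

The forms $l_1,l_2$ then enter $\nabla c_j(0)$ only through $2(q+1)\nabla\partial_j^q(\eta_j^ql_j)$, which can be any vector. We may therefore arrange that $\mu(c_1,c_2)=3B\eta+O(|\eta|^2)$. By (1.2) this is (2.2), and Lemma 2 applies. □

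**Remark.** The degeneracy of $H$ is needed to obtain failure for all small $\varepsilon$ with the same data. For fixed $\varepsilon$ and $\tau$, non-convergence from almost every point of $U$ holds on an open set of data. Indeed, a small change of $d$ preserves the inclusion $\mathscr AU\subset\operatorname{int}U$ and the invertibility of $\mathscr A'$. It also preserves the uniqueness and instability of the fixed point, which is a nondegenerate zero of $T$ by (2.4).

## §3. Convergence of the Iterative Process

We show that the dimensions in §2 cannot be lowered. We begin with the dimension of the kernel.

**Lemma 5.** *Let Assumption 1 hold, let $\dim\ker H\le1$, and fix $\tau\in(0,\tau_0]$. For any difference formula, every orbit in $U$ converges, provided that $U$ and $\varepsilon_0$ in Lemma 1 are small enough.*

*Proof.* Use linear coordinates which are orthonormal for $\mathfrak G$. The matrix $K=I-\tau\mathfrak G^{-1}H$ is then symmetric. It is the identity on $\ker H$ and has norm $\kappa<1$ on the orthogonal complement.

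Put $\theta=(1-\kappa)/4$. Since $\mathscr A'\to K$ as $(\eta,\varepsilon)\to0$, we may assume that the steps $\Delta_k=\eta_{k+1}-\eta_k$ satisfy

$$|\Delta_{k+1}-K\Delta_k|\le\theta|\Delta_k| .$$

If the kernel is trivial, the steps decrease geometrically. Otherwise write $\Delta_k=(\alpha_k,\beta_k)$, where $\alpha_k\in\mathbf R$ is the kernel component. We may assume that no step vanishes.

If $|\alpha_k|<|\beta_k|$ for all $k$, then $|\beta_{k+1}|\le(\kappa+2\theta)|\beta_k|$, and the steps are summable.

If $|\beta_k|\le|\alpha_k|$ for some $k$, then

$$|\alpha_{k+1}-\alpha_k|\le2\theta|\alpha_k|,\qquad|\beta_{k+1}|\le(\kappa+2\theta)|\alpha_k|=(1-2\theta)|\alpha_k|\le|\alpha_{k+1}| .$$

So the inequality persists, and $\alpha_k$ keeps its sign. The partial sums of the $\alpha_k$ are bounded because $U$ is bounded. Hence the steps are again summable. □

The remaining case is $n=2$, $q=1$, $H=0$. Here (1.2) and the rank condition give

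$$E(0,0)=-\mu\,(|\partial_1F(0)|^2,\ |\partial_2F(0)|^2)\ne0 . \tag{3.1}$$

This is the property which distinguishes the formulas of first order. Rotate the coordinates, now called $(x,y)$, so that $E(0,0)=(E_0,0)$ with $E_0>0$. Near the origin,

$$\partial_\varepsilon T_1=E_0+o(1),\qquad|\operatorname{curl}T|\le C_0\varepsilon, \tag{3.2}$$

where $\operatorname{curl}T=\partial_xT_2-\partial_yT_1$. Let $D_\rho$ be the closed disc of radius $\rho$ about $0$. For a horizontal segment from $p$ to $p'=p+(\ell,0)$, with $\ell>0$, put

$$\mathcal I=\int_0^\ell T_1(p+(t,0),\varepsilon)\,dt .$$

**Lemma 6.** *For every $K>0$ there is $\rho_0>0$ such that, if $0<\varepsilon\le\rho\le\rho_0$, every horizontal segment in $D_\rho$ satisfies*

$$\max\{|T(p,\varepsilon)|,\ |T(p',\varepsilon)|,\ |\mathcal I|/\rho\}>K\varepsilon\ell .$$

*Proof.* The integral $\mathcal I$ is analytic in $(p,\ell,\varepsilon)$. Hence the admissible tuples $(p,\ell,\varepsilon,\rho)$ violating the inequality form a semianalytic set. If the lemma is false, the origin is in the closure of this set. Take an arc as in (b), with parameter $s$.

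Differentiation along the arc gives

$$\dot{\mathcal I}=T(p')\cdot\dot p'-T(p)\cdot\dot p-\dot p_2\int\operatorname{curl}T\,dx+\dot\varepsilon\int\partial_\varepsilon T_1\,dx ,$$

where the integrals are over the segment. By (3.2) and the assumed bounds at the endpoints,

$$\dot{\mathcal I}=O(\varepsilon\ell)+\dot\varepsilon\,\ell\,(E_0+o(1)).$$

As $s\to0$, the ratio $s\dot\varepsilon/\varepsilon$ tends to the order of vanishing of $\varepsilon$, a positive integer. Therefore $s\dot{\mathcal I}/(\varepsilon\ell)$ has a positive limit. In particular, $\mathcal I$ is not identically zero. It vanishes at $s=0$, so $s\dot{\mathcal I}/\mathcal I$ also tends to a positive integer.

It follows that $\mathcal I/(\varepsilon\ell)$ has a positive limit. This contradicts $|\mathcal I|/(\varepsilon\ell)\le K\rho\to0$. □

**Lemma 7.** *For every $K'>0$ there is $\rho_0>0$ with the following property. If $0<\varepsilon\le\rho\le\rho_0$, and a piecewise analytic Jordan curve $\Gamma\subset D_\rho$ encloses a domain $\Omega$ of area $|\Omega|$, then*

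$$\oint_\Gamma|T|\,ds\ge K'\varepsilon|\Omega| . \tag{3.3}$$

*Proof.* Fix a large $K$. Choose $\rho_0$ by Lemma 6 with the constant $6K$, and so that $2K\rho_0\le1$. Call a horizontal segment in $D_\rho$ *exceptional* if $|T|\le K\varepsilon\ell$ at both endpoints. Such a segment satisfies

$$|\mathcal I|>6K\rho\varepsilon\ell . \tag{3.4}$$

We first bound the number of disjoint exceptional segments on one horizontal line. Consider the subset $Y=\{|\partial_xT_1|\le2K\varepsilon\}$ of that line, within a fixed small square.

An exceptional segment meets $Y$, by the mean value theorem. It cannot lie in $Y$, since then $|T_1|\le3K\varepsilon\ell$ on it and $|\mathcal I|\le3K\varepsilon\ell^2\le6K\rho\varepsilon\ell$. Thus it contains an endpoint of a component of $Y$.

Apply (c) to the sets $\{x:|\partial_xT_1(x,y,\varepsilon)|\le\lambda\}$, with parameters $y$, $\varepsilon$ and $\lambda\in[0,1]$. It follows that a line carries at most $N_0$ pairwise disjoint closed exceptional segments, where $N_0$ **does not depend on $K$**, $y$ or $\varepsilon$.

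Write $\mathcal L=\oint_\Gamma|T|\,ds$. For almost every $y$, the line at height $y$ crosses $\Gamma$ transversally at smooth points and meets $\Omega$ in finitely many chords with disjoint closures. Each chord, together with an arc of $\Gamma$, bounds a part of $\Omega$. Green's theorem and (3.2) give

$$|\mathcal I|\le\mathcal L+C_0\varepsilon|\Omega|$$

for each chord. Using (3.4) for the exceptional chords, and the endpoint values for the others, we obtain

$$K\varepsilon\sum_{\text{chords}}\ell\le\sum_{p\in\Gamma,\ p_2=y}|T(p)|+\frac{N_0}{\rho}(\mathcal L+C_0\varepsilon|\Omega|).$$

Integration over $-\rho\le y\le\rho$ yields

$$K\varepsilon|\Omega|\le\mathcal L+2N_0(\mathcal L+C_0\varepsilon|\Omega|).$$

Taking $K=2N_0C_0+(1+2N_0)K'$ proves (3.3). □

**Theorem 3.** *Let Assumption 1 hold, and fix $\tau\in(0,\tau_0]$. Suppose that $\dim\ker H\le1$, or that $n=2$ and $q=1$. Then there are a neighbourhood $U$ of $\eta^*$ and positive numbers $\varepsilon_0,\gamma_0,C$ such that, for $0<\varepsilon\le\varepsilon_0$, every orbit starting in $U$ converges. Its limit is a fixed point of $\mathscr A$ within $C\varepsilon^{\gamma_0}$ of $\eta^*$.*

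*Proof.* By Lemmas 1 and 5, it remains to prove convergence when $n=2$, $q=1$ and $H=0$. As in Bendixson's criterion, Green's theorem will exclude closed paths.

*First stage: descending segments.* Since ${}^tSS$ is close to the positive definite matrix $\mathfrak G$, there is $\kappa>0$ such that the unit vector $e$ along any nonzero step $\mathscr A\eta-\eta$ satisfies $e\cdot T(\eta)\le-2\kappa|T(\eta)|$.

Call a directed closed segment with unit direction $e$ *descending* if $e\cdot T<-\kappa|T|$ at all its points. This is an open condition on its endpoints.

Since $H=0$, the derivative $\partial_\eta T$ tends to zero as $(\eta,\varepsilon)\to0$. Also $|\mathscr A\eta-\eta|\le C|T(\eta)|$. Hence $T$ varies along a step by at most $o(1)|T(\eta)|$, and every nonzero step near the origin is descending.

Choose $\rho$ so small that this holds in $D_\rho$ for $\varepsilon\le\rho$, that Lemma 7 holds with some $K'>C_0/\kappa$, and that $0$ is the only stationary point of $J$ in $D_\rho$. Take $U\subset D_\rho$ and $\varepsilon_0\le\rho$ from Lemma 1.

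There is no closed polygonal path of descending segments in $D_\rho$. Suppose that there were one, and subdivide it at its vertices and crossings. No edge can be traversed in both directions, so the path contains a consistently directed Jordan polygon $\Gamma$. For this polygon,

$$\kappa\oint_\Gamma|T|\,ds\le-\oint_\Gamma T\cdot d\eta\le C_0\varepsilon|\Omega| ,$$

which contradicts (3.3).

*Second stage: accumulation points.* Suppose that an orbit accumulates at a point $p$ with $T(p)\ne0$. Then none of its steps vanishes, and the segment from $p$ to $\mathscr Ap$ is descending. Choose $k<l$ with $\eta_k$ and $\eta_l$ so close to $p$ that the segment from $\eta_l$ to $\eta_{k+1}$ is descending too. The path

$$\eta_{k+1},\ \eta_{k+2},\ \dots,\ \eta_l,\ \eta_{k+1}$$

contradicts the first stage. Thus every accumulation point is a zero of $T$. By compactness, $\eta_{k+1}-\eta_k\to0$, so the set of accumulation points is connected.

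*Third stage: finiteness.* After decreasing $\varepsilon_0$, we may assume that $T$ has no zero on $\partial D_\rho$. Its zero set in $D_\rho$ is then a graph as in (d). If this graph had an edge, it would contain a Jordan curve, because all degrees are even. That curve would violate (3.3).

So $T$ has finitely many zeros in $D_\rho$, and each orbit has exactly one accumulation point. □

Theorems 1–3 and Lemma 4 give the result announced in the Introduction.

**Corollary.** *For a difference formula of order $q$ in dimension $n$, statement (C) holds if and only if $n=1$ or $(n,q)=(2,1)$.*

## §4. Illustrative Examples

We use forward differences throughout this section, so that $q=1$ and $\mu=\frac12$.

**Example 1.** By Lemma 4 and Theorem 1, the single equation

$$\Big(\frac d{dt}-\sqrt2\Big)\Big(\frac d{dt}-\frac32\Big)\Big(\frac d{dt}-\sqrt3\Big)x=x^2$$

admits, for every $\gamma>0$, observations of $x$ for which the problem fails with exponent $\gamma$. By Theorem 3, no analytic scalar equation of the second order has this property.

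**Example 2.** The exponent $\gamma_0$ in Theorem 3 cannot be chosen independently of the observations. Take (2.7) with $n=1$ or $2$, and let $m\ge2$. By Lemma 3 there are points and data with

$$J=J(0)+|\eta|^{2m}+O(|\eta|^{2m+1}).$$

Assumption 1 holds with $\tau_0=1$, and $E(0,0)\ne0$ as in (3.1). At a fixed point, $\nabla J=-\varepsilon E$. Hence every fixed point near $0$ satisfies

$$c\,\varepsilon^{1/(2m-1)}\le|\hat\eta|\le C\varepsilon^{1/(2m-1)} .$$

The iteration converges, but the estimate $O(\varepsilon)$ of [7, Theorem 3] does not hold.

**Example 3.** We finally show that the damping condition is not automatic for $\tau=1$. In the third stage of the proof of [7, Theorem 1], an integral which depends on the observation point is taken outside the sum over these points. This leads to $H=\mathfrak G$, which is false in general.

Consider the reactor equation and the eleven points of [7, §4]:

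$$x''+3x'=3x^2,\qquad t_j=-1+0.2j\quad(j=0,\dots,10).$$

Put $\lambda=e^{-3}$. Let the observed values of $x$ be $-6\lambda$, $6(1+\lambda)$ and $-6$ at $t=-1,0,1$, respectively, and zero at the other points. At the solution $x=0$, pairing with the residual is the functional

$$\mathcal R z=6\{z(1)-(1+\lambda)z(0)+\lambda z(-1)\}=6\int_{-1}^0\!\int_t^{t+1}e^{-3(t+1-s)}(z''+3z')(s)\,ds\,dt .$$

A first variation $\xi$ satisfies $\xi''+3\xi'=0$. Thus $\mathcal R\xi=0$, and $0$ is stationary. The corresponding second variation $z$ satisfies $z''+3z'=6\xi^2$. Hence $H-\mathfrak G$ is positive definite, and $0$ is a nondegenerate minimal point.

For $\xi\equiv1$ we find

$$\mathfrak G_{11}=11,\qquad H_{11}-\mathfrak G_{11}=12(1-e^{-3})>11 .$$

Therefore $I-\mathfrak G^{-1}H$ has an eigenvalue below $-1$, and the fixed point of the undamped iteration is linearly unstable for all small $\varepsilon$. Here $n=2$, so sufficient damping restores convergence by Theorem 3. In Example 1, no damping does.
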